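\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{How Much Does Feedback Help in Bandits with Arm Erasures? Sharp Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a $K$-armed bandit whose arm requests reach an agent through a channel with erasure probability $\epsilon$. After an erasure, the agent keeps its current arm. Let $D=1/(1-\epsilon)$. Karakas, Hanna, Yang and Fragouli proved that the regret over $T$ rounds is $\Omega(\sqrt{KT}+KD)$ even when erasures are reported to the learner, so such feedback saves at most logarithmic factors.

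We determine the minimax regret with feedback up to a factor $1+o(1)$ whenever $T\gg KD$. We do the same without feedback if also $T\gg K\ln^{16}T$. For $KD\ll T\ll KD^2$ the two values are $(K-1)D$ and $2(K-1)^2D/K$. Feedback thus gains a factor of exactly $2-2/K$, and no longer horizon gives a larger gain. For $T\gg KD^2$ both values are asymptotic to the erasure-free minimax regret. For high-probability regret, we show that the gain is unbounded.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a learner repeatedly chooses among $K$ arms with unknown reward distributions, and is judged by its regret against the best arm over $T$ rounds \cite{LS}. When the arms are pulled by a remote device, such as a drone or a microrobot, each choice must first cross an unreliable link.

Hanna et al.\ \cite{H23} model this link as an erasure channel. Each request is lost with probability $\epsilon$, and the device keeps its arm until a new request arrives. On average this takes $D=1/(1-\epsilon)$ rounds. Karakas et al.\ \cite{K25} added \emph{erasure feedback}, which tells the learner which requests arrived. They proved a lower bound of $\Omega(\sqrt{KT}+KD)$, within logarithmic factors of what is achievable without feedback. They also suggested that feedback may improve the constants. Bounds on the order of the regret cannot decide this. We ask:

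\emph{What is the ratio between the optimal regrets without and with feedback?}

This breaks into three questions:
\begin{itemize}
\item What is the leading term of the minimax regret in each model, including its constant?
\item Can the rewards take the place of acknowledgments, and at what price?
\item Does the answer change for guarantees that must hold with high probability?
\end{itemize}

\subsection{Key Contributions}
\begin{itemize}
\item We replace the lower bound of \cite{K25} by an asymptotically exact one, and give a policy that attains it (Theorems~\ref{thm:lb} and~\ref{thm:fb}). The only assumption is $T/(KD)\to\infty$. The number of arms and the erasure probability may be fixed or may vary with $T$.
\item We obtain the corresponding exact value without feedback (Theorems~\ref{thm:lb} and~\ref{thm:nf}), where the upper bound also needs $T/(K\ln^{16}T)\to\infty$. The ratio of the two values is asymptotically at most $2-2/K$, with equality for $T=o(KD^2)$ (Corollary~\ref{cor:main}).
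\item At confidence $1-\beta$, the erasure term is $O((K+\ln(1/\beta))D)$ with feedback and $\Omega(KD\ln(1/\beta))$ without it (Theorem~\ref{thm:tail}).
\end{itemize}

\subsection{Related Work}
Without erasures, the minimax regret is $\Theta(\sqrt{KT})$ \cite{ACFS,AB}. For arm erasures without feedback, \cite{H23} combines repetition with arm elimination to obtain $\tilde O(\sqrt{KT}+KD)$, and proves a lower bound of the same order up to logarithms. The closest work to ours is \cite{K25}, which extends that lower bound to learners with feedback and introduces the Stop-on-Success (SoS) rule. The same authors continue this line in \cite{K26}; we have not seen that text, and our comparisons refer to \cite{H23,K25}. Other variants include several agents \cite{H24}, and best-arm identification under erasures \cite{RKT} or general actuation noise \cite{K26b}.

We borrow several ideas. Hiding rewarding arms among zero-reward arms and repeating requests come from \cite{H23}, and SoS comes from \cite{K25}. Serving a base policy from queues of stored rewards is used for delayed feedback in \cite{JGS}, and slowly growing runs of one arm appear in UCB2 \cite{ACF}. Our argument for keeping a top fraction of the arms follows median elimination \cite{EMM}. Our bound on the search time is a discrete form of Koopman's analysis of search with exponential detection \cite{Koop}.

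\smallskip\noindent\textbf{Paper Organization.} Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:theory} gives the lower bounds, the algorithms and their guarantees. Sec.~\ref{sec:compare} compares the two models, and Sec.~\ref{sec:disc} lists what remains open. Complete proofs are in the appendices.

\section{Problem Setup}\label{sec:model}

\noindent\textbf{System Model.} There are $K\ge2$ arms. In round $t$ the learner sends an arm $a_t\in[K]$. Independently of everything else, the request is erased with probability $\epsilon\in[0,1)$ and is otherwise \emph{delivered}. The learner knows $K,T,\epsilon$ and may randomize.

\noindent\textbf{Erasure Feedback.} In model $\fb$, the learner is told after each round whether the request was delivered. In model $\nf$, it is not. The symbol $\bullet$ stands for either model.

\noindent\textbf{Agent Operation.} The agent starts with a uniformly random arm $\tilde a_0$. It plays $\tilde a_t=a_t$ after a delivery and $\tilde a_t=\tilde a_{t-1}$ after an erasure. The learner of \cite{K25} knows the arm played in every round, so we reveal $\tilde a_0$. We do so in both models, so that they differ only in the acknowledgments. Remark~\ref{rem:hidden} covers a hidden $\tilde a_0$.

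\noindent\textbf{Reward Model.} An instance $\nu$ gives each arm $i$ a distribution on $[0,1]$ with mean $\mu_i$. In round $t$ the learner observes a fresh sample from arm $\tilde a_t$. Let $i^\star$ be an optimal arm, $\mu^\star=\mu_{i^\star}$, and $\Delta_i=\mu^\star-\mu_i$.

\noindent\textbf{Objective: Minimax Regret.} We study
\[
R^\star_\bullet=\inf_\pi\sup_\nu \E[\mathcal R_T],\qquad \mathcal R_T=\sum_{t=1}^T\Delta_{\tilde a_t},
\]
where $\pi$ ranges over the policies of model $\bullet$. Limits are taken along arbitrary sequences of triples $(K,T,\epsilon)$, and $a\sim b$ means $a/b\to1$. Constants in $O(\cdot)$ are absolute.

\noindent\textbf{Prior Setup and Results.} Let $V_T(m,w)$ be the minimax regret of the ordinary, erasure-free $m$-armed bandit over the instances whose best mean is at least $w$. Thus $V_T(1,w)=0$, and $V_T(K,0)$ is the classical minimax regret. We use two known facts, with absolute constants $C,c_0>0$.
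\begin{itemize}
\item On any $m$-armed instance, the policy MOSS with horizon $N$ has expected regret at most $C\sqrt{mN}$ \cite{AB}.
\item For $T\ge K$, we have $V_T(K,0)\ge c_0\sqrt{KT}$ \cite{ACFS}.
\end{itemize}

\section{Lower Bound Analysis and Proposed Algorithms}\label{sec:theory}

For $1\le m\le K$, define
\[
c_\fb(m)=K-m,\quad c_\nf(m)=(K-m)\Bigl(1-\frac1K\Bigr)\Bigl(1+\frac1m\Bigr),
\]
and
\begin{equation}\label{eq:phi}
\Phi_\bullet=\max_{1\le m\le K}\ \sup_{0\le w\le1}\bigl\{c_\bullet(m)\,wD+V_T(m,w)\bigr\}.
\end{equation}
To read \eqref{eq:phi}, think of $m$ competitive arms with means near $w$, and $K-m$ arms that pay nothing. The first term is the price of ruling out the latter through the channel. The second is the price of learning among the former. For $T\ge K$, the two facts above give
\begin{equation}\label{eq:order}
\begin{split}
\max\{(K-1)D,\,c_0\sqrt{KT}\}&\le\Phi_\fb\le\Phi_\nf\\
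&\le 2KD+C\sqrt{KT}.
\end{split}
\end{equation}

\subsection{Lower Bounds with and without Erasure Feedback}

\begin{theorem}\label{thm:lb}
If $T/(KD)\to\infty$, then
\[
R^\star_\fb\ge(1-o(1))\Phi_\fb\quad\text{and}\quad R^\star_\nf\ge(1-o(1))\Phi_\nf .
\]
\end{theorem}

The proof is in Appx.~\ref{apx:lb}.

\noindent\textit{Proof Sketch.}
\begin{enumerate}
\item \textit{Embed a hard instance.} We place $m$ arms at random among $K-m$ arms of reward zero. Learning among the $m$ arms costs $V_T(m,w)$.
\item \textit{Every zero arm must be played.} Otherwise it could secretly pay $1$. Each visit lasts $D$ rounds on average, which gives $c_\fb(m)$.
\item \textit{Without feedback, the initial search is wasted.} From a zero arm, reaching a rewarding arm takes about $(K-1)D/m$ rounds. Meanwhile all rewards are zero, so the learner cannot tell which requests arrived. It must visit almost all zero arms afterwards, which gives $c_\nf(m)$.
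\end{enumerate}

\subsection{Proposed Algorithm with Erasure Feedback}

Both of our policies begin with a \emph{survey} at an accuracy $\gamma$. It returns estimates $\hat\mu_i$ of the means and an estimate $v\le\max_i\hat\mu_i$ of $\mu^\star$. We then set
\begin{equation}\label{eq:Sw}
S=\{i:\hat\mu_i\ge v-2\gamma\},\quad w=\gamma\lfloor(v/\gamma-1)^+\rfloor
\end{equation}
and call the following routine.

\smallskip\noindent\textbf{Emulate$(S,w,\eta)$.} Fix an erasure-free policy $\pi^\circ$ on $S$ whose regret is at most $V_T(|S|,w)+1$ whenever the best mean in $S$ is at least $w$. Keep a queue of rewards for each arm, initially empty, and answer the $T$ requests of $\pi^\circ$ from these queues. Suppose $\pi^\circ$ requests an arm $i$ whose queue is empty, and $j$ rewards have been stored for $i$ so far. Then \emph{refill} the queue:
\begin{itemize}
\item \textbf{Transmit.} With feedback, send $i$ until it is delivered (SoS). Without feedback, send $i$ for $u$ rounds. Discard these rewards.
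\item \textbf{Collect.} Send $i$ for $u+\lfloor\eta j\rfloor$ more rounds and store the rewards.
\end{itemize}
Here $u=\lceil D\rceil$ with feedback and $u=\lceil3D\ln T\rceil$ without it.

With feedback, the survey visits each arm once (Algorithm~\ref{alg:fb}). When $K$ is very large, the largest estimate is unreliable, so a short extra step corrects $v$.

\begin{algorithm}[t]
\caption{Survey and emulation with feedback}\label{alg:fb}
\begin{itemize}
\item \textbf{Parameters:} $n=T/K$, $\gamma=n^{-1/12}$, $\ell=\lceil n^{1/3}\rceil$, $\eta=\gamma^{1/3}$.
\item \textbf{Visit:} Go through the arms, starting with $\tilde a_0$ and switching by SoS. Let $\hat\mu_i$ be the average of $\ell$ rewards of arm $i$, and set $v=\max_i\hat\mu_i$.
\item \textbf{Correct (only if $K>n$):} Let $S_0$ hold the $\lceil\gamma^3K\rceil$ arms with the largest estimates. Run MOSS on $S_0$ for $J=\lceil\gamma K\rceil$ pulls, each made by SoS. Let $v'$ be the average of these $J$ rewards, and set $v\gets\min\{v,v'\}$.
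\item \textbf{Finish:} Run Emulate$(S,w,\eta)$ with \eqref{eq:Sw}.
\end{itemize}
\end{algorithm}

\subsection{Proposed Algorithm without Erasure Feedback}

Suppose the reward level jumps while the learner is sending only arm $a$. Then $a$ has been delivered, so the jump serves as an acknowledgment. Algorithm~\ref{alg:nf} sends random unmeasured arms in slots much shorter than $D$, and watches for jumps. After a drop, it returns to the best arm measured so far, so that the next drop will again be visible.

\begin{algorithm}[t]
\caption{Probe-and-Return (no feedback)}\label{alg:nf}
\begin{itemize}
\item \textbf{Parameters:} $L=\ln T$, $\theta=(L/D)^{1/6}$, $\gamma=\theta^2$, $\eta=\sqrt{L\theta}$, $\ell=\lceil5\theta^2D\rceil$, $h=\lceil\theta D\rceil$, $M=\lceil\eta K/\theta^2\rceil$.
\item \textbf{Notation:} To \emph{measure} $a$, send it for $\ell$ rounds, let $\hat\mu_a$ be the average reward, and delete $a$ from $U$. At all times, $b$ is a measured arm with the largest estimate, and $v=\hat\mu_b$.
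\item \textbf{Initialize:} Set $U=[K]$ and measure $\tilde a_0$. Draw $M'$ uniformly from $\{0,\dots,M-1\}$.
\item \textbf{For $M'$ slots of $h$ rounds each:}
\begin{itemize}
\item \textbf{Return slot:} If the last $\ell$ rewards average less than $v-\theta$, send $b$ throughout.
\item \textbf{Probe slot:} Otherwise, draw $a$ uniformly from $U$ and send it throughout. If the averages of the first $\ell$ and last $\ell$ rewards of the slot differ by more than $2\gamma$, measure $a$ after the slot. (If $U=\emptyset$, just send $b$.)
\end{itemize}
\item \textbf{Clean up:} For each $a$ left in $U$, send $a$ for $\lceil3DL\rceil$ rounds and then measure it.
\item \textbf{Finish:} Run Emulate$(S,w,\eta)$ with \eqref{eq:Sw}.
\end{itemize}
\end{algorithm}

\subsection{Performance Upper Bounds and Discussion}

\begin{theorem}\label{thm:fb}
For all $T\ge K$, all $\epsilon\in[0,1)$ and every instance, Algorithm~\ref{alg:fb} satisfies
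\[
\E[\mathcal R_T]\le\bigl(1+O((K/T)^{1/36})\bigr)\Phi_\fb .
\]
\end{theorem}

\begin{theorem}\label{thm:nf}
Let $T\ge KD$. If $D/\ln^7T\to\infty$, or if $T/(K\ln^{16}T)\to\infty$, then
\[
R^\star_\nf\le(1+o(1))\Phi_\nf .
\]
\end{theorem}

The proofs are in Appx.~\ref{apx:fb} and Appx.~\ref{apx:nf}.

\noindent\textit{Proof Sketch.} Up to lower-order terms, the survey costs at most $c_\bullet(|S|)wD$. The arms of $S$ have small gaps, so switching among them is cheap, and the emulation costs $V_T(|S|,w)$. The main difficulty without feedback is that many undetectably small changes can add up to a drop, which forces a return without measuring any arm. We charge each such return to the $\Omega(1/\theta)$ deliveries needed to cause it.

\begin{remark}[Hidden starting arm]\label{rem:hidden}
If $\tilde a_0$ is hidden, Theorem~\ref{thm:lb} still holds, because the learner knows less. The proofs show that the upper bounds grow by at most $3D$. Hence all our asymptotic formulas remain valid when $K\to\infty$.
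\end{remark}

The policy $\pi^\circ$ is needed only for the constant in front of $\sqrt{KT}$. When $T=o(KD^2)$ it can be replaced by MOSS, which makes both algorithms fully explicit.

\section{Comparison of the Two Models}\label{sec:compare}

\begin{corollary}\label{cor:main}
If $T/(KD)\to\infty$, then $R^\star_\fb\sim\Phi_\fb$. If also $T/(K\ln^{16}T)\to\infty$, then $R^\star_\nf\sim\Phi_\nf$, and the following hold.
\begin{itemize}
\item[(a)] $R^\star_\nf\le(2-2/K+o(1))R^\star_\fb$.
\item[(b)] If $T=o(KD^2)$, then
\[
R^\star_\fb\sim\frac{K-1}{1-\epsilon},\qquad R^\star_\nf\sim\Bigl(2-\frac2K\Bigr)\frac{K-1}{1-\epsilon}.
\]
\item[(c)] If $KD^2=o(T)$, then $R^\star_\fb\sim R^\star_\nf\sim V_T(K,0)$.
\item[(d)] If $K\to\infty$, then $R^\star_\nf\sim\max\{R^\star_\fb,\,2KD\}$.
\end{itemize}
\end{corollary}

\noindent\textit{Proof.} The two equivalences combine Theorems~\ref{thm:lb}--\ref{thm:nf}. Part (a) follows from $c_\nf(m)\le(2-2/K)c_\fb(m)$. In (b), $V_T(m,w)=o(KD)$ uniformly, and both $c_\bullet$ are largest at $m=1$.

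For (c), note that $V_T(m,w)\le V_T(K,0)$: pad the instance with simulated zero arms, and pull any real arm when one of them is requested. So $V_T(K,0)\le\Phi_\bullet\le V_T(K,0)+2KD$, and $KD=o(\sqrt{KT})$.

For (d), $\Phi_\nf\ge\max\{\Phi_\fb,c_\nf(1)D\}$. Conversely, the terms of $\Phi_\nf$ with $m\le\sqrt K$ are at most $2KD+o(\sqrt{KT})$. The others are at most $(1+K^{-1/2})\Phi_\fb$. \done

By (d), with many arms the first-order gain from feedback has already vanished at $T=(2/c_0)^2KD^2$.

The initial search has a larger effect on the tail of the regret than on its mean.

\begin{theorem}\label{thm:tail}
Let $\epsilon\ge1/2$ and $0<\beta<1/4$.
\begin{itemize}
\item[(a)] Without feedback, every policy has an instance on which, with probability at least $2\beta$,
\[
\mathcal R_T\ge\min\bigl\{T,\lfloor(K-1)(D-1)\ln\tfrac1{4\beta}\rfloor\bigr\}.
\]
\item[(b)] With feedback, some policy satisfies on every instance, with probability at least $1-\beta$,
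\[
\mathcal R_T=O\Bigl(\bigl(K+\ln\tfrac1\beta\bigr)D+\sqrt{KT\ln(KT/\beta)}\Bigr).
\]
\end{itemize}
\end{theorem}

The proof is in Appx.~\ref{apx:tail}. For example, take $D=K$, $T=\lceil K^{5/2}\rceil$ and $\beta=1/T$. The best guarantee is then $O(KD)$ with feedback and $\Omega(KD\ln T)$ without it. In particular, the term $KD\ln T$ in the high-probability bound of \cite{H23} cannot be improved in general.

\section{Discussion and Future Work}\label{sec:disc}

An acknowledgment matters when the agent moves between arms that look alike. Once a rewarding arm is known, the rewards themselves reveal every costly move. The first-order price of missing feedback is therefore the initial search, which can double the expected regret and can dominate its tail.

Three questions remain. First, we do not determine the constants for $T=\Theta(KD)$, where the regret is linear in $T$. Second, we do not know whether the logarithmic condition in Theorem~\ref{thm:nf} can be dropped; its exponent was not optimized. Third, when $T$ is of order $KD^2$ or larger, our formulas involve the erasure-free values $V_T(m,w)$, which we do not evaluate.

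\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:lb}}\label{apx:lb}

Fix $\delta\in(0,1/4)$, and let $\pi$ be a policy with worst-case expected regret $\bar R$. We may assume $\bar R\le\Phi_\bullet$. Put $H=\lfloor T/2\rfloor$ and $\rho=\Phi_\bullet/(\delta H)$. By \eqref{eq:order}, $\rho\to0$.

Fix $m$ and $w$, and let $\nu$ be an $m$-armed instance with best mean at least $w$. Place its arms in $[K]$ by a uniformly random injection, and transform their rewards by $r\mapsto\delta+(1-2\delta)r$. Call these arms \emph{live}. The other $K-m$ arms are \emph{null} and always pay $0$. Let $N$ be the number of rounds in which the agent plays a null arm. All error terms below are uniform in $\pi,m,w,\nu$.

\smallskip\noindent\textbf{Step 1: Separating the two costs.} Let $G$ be the sum, over the rounds in which a live arm is played, of that arm's gap in $\nu$. Then
\[
\bar R\ge(\delta+(1-2\delta)w)\,\E N+(1-2\delta)\,\E G .
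\]
Build an erasure-free $m$-armed policy as follows. It simulates the placement, the channel, the agent and $\pi$, and pulls a real arm only when the simulated agent plays the corresponding live arm. This uses $T-N$ pulls. It spends the other $N$ pulls on a fresh run of MOSS. This policy does not depend on $\nu$, so we can choose $\nu$ with
\[
\E G+C\,\E\sqrt{KN}\ge V_T(m,w)-1 .
\]
Since $C\sqrt{KN}\le\delta N+C^2K/(4\delta)$, we obtain
\begin{equation}\label{eq:split}
\bar R\ge(1-2\delta)\bigl(w\,\E N+V_T(m,w)\bigr)-O(K/\delta).
\end{equation}
It now suffices to prove
\begin{equation}\label{eq:goal}
\E N\ge c_\bullet(m)D-o(KD)-O(K).
\end{equation}
Indeed, $K=o(\sqrt{KT})$, so \eqref{eq:order}, \eqref{eq:split} and \eqref{eq:goal} give $\bar R\ge(1-2\delta-o(1))\Phi_\bullet$, and $\delta$ is arbitrary. Inequality \eqref{eq:goal} is trivial if $m=K$ or $D<2$. So assume $m<K$ and $D\ge2$.

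\smallskip\noindent\textbf{Step 2: Every null arm is played.} Fix the placement and a null arm $i$. Let $A_i$ be the event that $i$ is not played in rounds $1,\dots,H$. Change the reward of $i$ to the constant $1$. The two runs agree until the first reward of $i$ is observed, so $\PP(A_i)$ is unchanged. In the new instance, every other arm has gap at least $\delta$. Hence $\delta H\,\PP(A_i)\le\bar R$, which gives
\begin{equation}\label{eq:visit}
\PP(A_i)\le\rho .
\end{equation}
Suppose $i$ is played at a stopping time in $[1,H]$. It is then held at least until the next delivery. The expected number of rounds spent on it, from that time to $T$, is therefore at least
\[
D':=\sum_{s=0}^{H-1}\epsilon^s=D(1-\epsilon^H)=(1-o(1))D .
\]
So $\E N\ge(K-m)(1-\rho)D'$, which is \eqref{eq:goal} with feedback. From now on there is no feedback.

\smallskip\noindent\textbf{Step 3: The search is long.} Let $\sigma=\inf\{t\ge0:\tilde a_t\text{ is live}\}$, and let $N_0$ count the rounds $t\in[1,H]$ with $t<\sigma$. Condition on the learner's internal randomness, on $\tilde a_0$, and on the event that $\tilde a_0$ is null. The live arms then form a uniform $m$-subset of the other $K-1$ arms. While all rewards are zero, the learner sends a fixed sequence of arms. Let $J_t$ be the number of live arms among its first $t$ terms, counted with repetition. Then $\E J_t\le mt/(K-1)$.

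We have $\sigma>t$ exactly when these $J_t$ requests are all erased. By Jensen's inequality and $\ln(1/\epsilon)\le1/(D-1)$,
\begin{equation}\label{eq:search}
\PP(\sigma>t)\ge\frac{K-m}{K}\,\epsilon^{mt/(K-1)}\ge\frac{K-m}{K}\,e^{-t/y},\qquad y=\frac{(K-1)(D-1)}{m}.
\end{equation}
This holds for every policy without feedback. Since $\sum_{t=1}^He^{-t/y}\ge y(1-e^{-H/y})-1$ and $y\le KD=o(H)$,
\begin{equation}\label{eq:N0}
\E N_0\ge\frac{(K-m)(K-1)}{Km}\,D-o(KD)-O(K).
\end{equation}

\smallskip\noindent\textbf{Step 4: Null arms must be played after the search.} Fix the placement and a null arm $i$. Let $n_i$ be the number of rounds counted by $N_0$ in which $i$ is sent. Let $B_i$ be the event that $\tilde a_0\ne i$ and $\tilde a_t\neq i$ for all $t\in[\sigma,H]$.

Whenever $i$ is sent before $\sigma$, decide the erasure by the next unused term of a separate i.i.d.\ sequence $\xi_1,\xi_2,\dots$. These terms affect only which null arm is held before $\sigma$. They do not affect the learner's observations, the time $\sigma$, or the arms played from $\sigma$ on. So $(n_i,\mathbf 1_{B_i})$ is independent of $\xi$. If $B_i$ occurs and $\xi_1,\dots,\xi_{n_i}$ are all erasures, then $A_i$ occurs. By \eqref{eq:visit},
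\[
\E\bigl[\epsilon^{n_i}\mathbf 1_{B_i}\bigr]\le\rho .
\]
Let $x=\log_4(\rho^{-1/2})$, which tends to infinity. Since $\epsilon^D\ge1/4$, we get $\PP(B_i,\ n_i\le xD)\le4^x\rho=\sqrt\rho$. Also, at most $N_0/(xD)$ arms have $n_i>xD$. Hence the expected number of null arms played in rounds $\max\{\sigma,1\},\dots,H$ is at least
\[
\sum_{i\text{ null}}\bigl(\PP(\tilde a_0\ne i)-\PP(B_i)\bigr)\ge(K-m)\Bigl(1-\frac1K\Bigr)-\sqrt\rho\,K-\frac{\E N_0}{xD}.
\]
As in Step 2, each such arm adds at least $D'$ expected rounds to $N$, and none of these rounds is counted by $N_0$. Averaging over the placement,
\[
\E N\ge\Bigl(1-\frac1x\Bigr)\E N_0+(K-m)\Bigl(1-\frac1K\Bigr)D'-\sqrt\rho\,KD .
\]
Together with \eqref{eq:N0}, this is \eqref{eq:goal} without feedback. \done

\section{Proof of Theorem~\ref{thm:fb}}\label{apx:fb}

In both upper bounds we let the survey run to its end, even past round $T$. This can only increase the regret. The \emph{cost} of a survey is its expected regret, including the rounds between its end and the next delivery. The following lemma covers the remaining rounds in both models.

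\begin{lemma}\label{lem:em}
Suppose $i^\star\in S$, $w\le\mu^\star$ and $0<\eta\le1$. Consider the first $T$ rounds of Emulate$(S,w,\eta)$, omitting those before its first delivery. Their expected regret is at most
\[
V_T(|S|,w)+O\Bigl(1+\eta\sqrt{KT}+\frac{u}{\eta^2}\sum_{i\in S}\Delta_i\Bigr).
\]
\end{lemma}

\noindent\textit{Proof.} Draw an i.i.d.\ list of rewards for each arm in advance, to be used in its collection rounds. Let $N_i$ be the number of requests for $i$ when $\pi^\circ$ is run on these lists. Then $\E\sum_i\Delta_iN_i\le V_T(|S|,w)+1$. The emulation reproduces this run if every transmit phase contains a delivery. With feedback this always holds. Without feedback it fails with probability at most $T\epsilon^u\le T^{-2}$, which adds at most $1$ to the expected regret.

Let $F_i$ be the number of refills of arm $i$ in this run, and let $j_k$ be the number of rewards stored after $k$ refills. We have $j_k\ge ku$ and $j_{k+1}-j_k\ge\eta j_k$. So $j_k\ge\eta u(k-1)^2/2$ for $k\ge1$. If $F_i\ge1$, then $j_{F_i-1}<N_i$. It follows that
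\[
j_{F_i}\le(1+\eta)N_i+u,\qquad uF_i\le2u+\sqrt{2uN_i/\eta}\le\eta N_i+3u/\eta^2 .
\]
Apart from its collection rounds, a refill of $i$ causes plays of $i$ only in its own transmit phase and in the next one. Without feedback these are at most $2u$ rounds. With feedback their conditional mean is at most $D\le u$. The expected number of plays of $i$ is thus at most $(1+3\eta)\E N_i+7u/\eta^2$. Multiply by $\Delta_i$, sum over $S$, and use $V_T(|S|,w)\le C\sqrt{KT}$. \done

\smallskip\noindent\textit{Proof of Theorem~\ref{thm:fb}.} By Hoeffding's inequality, $\PP(|\hat\mu_i-\mu_i|>\gamma)\le\zeta:=2\exp(-2n^{1/6})$. Note that $\zeta$ decays faster than any power of $n$. In particular, $\E|\hat\mu_i-\mu_i|=O(\gamma)$. We claim that
\begin{equation}\label{eq:v}
\PP(v>\mu^\star+\gamma)\le n\zeta,\qquad \E(\mu^\star-v)^+=O(\gamma).
\end{equation}
If $K\le n$, this follows from a union bound and from $v\ge\hat\mu_{i^\star}$.

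Now let $K>n$. Then $\gamma^3K\ge n^{3/4}\ge1$, so $|S_0|/J\le2\gamma^2$ and $J\le2\gamma K$. The Azuma--Hoeffding inequality gives $\PP(v'>\mu^\star+\gamma)\le e^{-2J\gamma^2}\le\zeta$. Suppose $\hat\mu_{i^\star}\ge\mu^\star-\gamma$ but $S_0$ has no arm of gap at most $2\gamma$. Then every arm of $S_0$ is overestimated by more than $\gamma$. By Markov's inequality, this has probability at most $K\zeta/|S_0|\le\zeta\gamma^{-3}$. The MOSS bound now gives
\[
\E(\mu^\star-v')\le2\gamma+\zeta(1+\gamma^{-3})+C\sqrt{|S_0|/J}=O(\gamma).
\]
As $\E(v'-\mu^\star)^+\le\gamma+\zeta$, we get $\E(\mu^\star-v')^+=O(\gamma)$. Since $\min\{v',\hat\mu_{i^\star}\}\le v\le v'$, claim \eqref{eq:v} follows.

By \eqref{eq:Sw}, an arm in $S$ has $\Delta_i\le(\mu^\star-v)^++2\gamma+|\hat\mu_i-\mu_i|$. Every arm has $\Delta_i\le\mu^\star\le w+2\gamma+(\mu^\star-v)^+$. Hence
\begin{equation}\label{eq:gaps}
\E\sum_{i\in S}\Delta_i=O(\gamma K),\qquad \sum_{i=1}^K\Delta_i\le\E[(K-|S|)w]+O(\gamma K).
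\end{equation}
The visit to an arm, including the wait to leave it, lasts at most $\ell+D$ rounds on average. Each pull of MOSS lasts $D$ rounds on average. So the survey costs at most
\[
(\ell+D)\sum_i\Delta_i+2\gamma KD\le\E[c_\fb(|S|)wD]+O(\gamma KD+K\ell).
\]
Outside an event of probability at most $(n+1)\zeta$, we have $v\le\mu^\star+\gamma$ and $\hat\mu_{i^\star}\ge\mu^\star-\gamma$. Then $i^\star\in S$ and $w\le\mu^\star$, so Lemma~\ref{lem:em} applies conditionally on the survey. The exceptional event contributes at most $T(n+1)\zeta=O(K)$. Using \eqref{eq:gaps} and $\gamma/\eta^2=\eta$,
\[
\E[\mathcal R_T]\le\E\bigl[c_\fb(|S|)wD+V_T(|S|,w)\bigr]+O\bigl(\eta KD+\eta\sqrt{KT}+K\ell\bigr).
\]
The expectation is at most $\Phi_\fb$. Since $K\ell=O(n^{-1/6}\sqrt{KT})$, the remainder is $O(\eta\Phi_\fb)$ by \eqref{eq:order}, and $\eta=n^{-1/36}$. If $\tilde a_0$ is hidden, reach the first arm by SoS as well, which adds at most $D$. \done

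\section{Proof of Theorem~\ref{thm:nf}}\label{apx:nf}

First assume $D/L^7\to\infty$, and use Algorithm~\ref{alg:nf}. Then $\theta\le\eta=(L^7/D)^{1/12}\to0$, so we may take both to be small. Call an arm \emph{good} if its gap is at most $4\gamma$, and \emph{far} if its gap exceeds $2\theta$. Let $m$ be the number of good arms.

In Steps 1--4 we analyze a \emph{full run}, consisting of the initialization and $M$ slots. The actual slot phase is a prefix of it.

\smallskip\noindent\textbf{Step 1: Basic facts.} A full run lasts $O(KD/\theta)\le T^2$ rounds. Let $\mathcal E$ be the event that, in every window of $\ell$ consecutive rounds, the average reward is within $\gamma$ of the average mean of the arms played. Since $\ell\gamma^2\ge5L$, the Azuma--Hoeffding inequality and a union bound give $\PP(\mathcal E^c)\le2T^{-8}$. All counts below are at most $T^2$. So an inequality between counts that holds on $\mathcal E$ also holds in expectation, up to $O(T^{-6})$. We absorb these errors into the $O(\cdot)$ terms, and we never condition on $\mathcal E$.

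We use three further terms.
\begin{itemize}
\item A slot is \emph{clean} if its first delivery is in one of its rounds $\ell+1,\dots,h-\ell$.
\item A delivery is \emph{marginal} if it falls in a measurement, or in the first or last $\ell$ rounds of a slot.
\item A slot is \emph{disturbed} if a delivery occurs in the $\ell$ rounds before it.
\end{itemize}
Independently of the past and of the arm sent, a slot is clean with probability
\[
q=\epsilon^\ell-\epsilon^{h-\ell}\ge\frac{h-2\ell}{D}\Bigl(1-\frac hD\Bigr).
\]
Hence $h/q\le(1+O(\theta))D$ and $1/q=O(1/\theta)$. Let $Y$ count all deliveries and $Z$ the marginal ones. Then
\begin{equation}\label{eq:YZ}
\E Y\le\frac{\ell+M(h+\ell)}{D}=O(\eta K/\theta),\qquad \E Z\le\frac{(3M+1)\ell}{D}=O(\eta K).
\end{equation}
At most $Z$ slots are disturbed. A slot that has a delivery but is not clean contains a marginal delivery.

Let $x_s$ and $v_s$ be the agent's arm and the value of $v$ at the start of slot $s$. The following hold on $\mathcal E$.
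\begin{itemize}
\item[(F1)] A probe slot without a delivery triggers no measurement, because both windows come from one arm. So the agent holds $a$ whenever $a$ is measured, and every estimate is within $\gamma$ of its mean.
\item[(F2)] A clean probe of an arm $a\in U$ with $|\mu_a-\mu_{x_s}|>4\gamma$ triggers a measurement. Indeed, its first window comes from $x_s$ and its last from $a$.
\item[(F3)] If a good arm has been measured and $s$ is an undisturbed probe slot, then $x_s$ is not far. Indeed, $\mu_{x_s}\ge v_s-\theta-\gamma\ge\mu^\star-\theta-6\gamma$.
\end{itemize}

\smallskip\noindent\textbf{Step 2: Counting search slots.} Let $X$ count the probe slots that start at a far arm while no good arm has been measured. Given the past, such a slot is clean and probes a good arm with probability at least $qm/(K-1)$. By (F2), this happens at most once on $\mathcal E$. It never happens if $\tilde a_0$ is good. Summing the conditional probabilities,
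\begin{equation}\label{eq:X}
q\,\E X\le\frac{K-1}{m}\cdot\frac{K-m}{K}+O(\eta K).
\end{equation}

\smallskip\noindent\textbf{Step 3: Counting return slots.} Let $Q$ count the undisturbed return slots, and let $Q'$ count the clean ones among them. Then $\E Q'=q\,\E Q$. Let $B$ be the number of arms other than $\tilde a_0$ that are not good. We claim that on $\mathcal E$,
\begin{equation}\label{eq:charge}
Q'\le B+Z+8\theta Y .
\end{equation}

Call slot $s$ \emph{high} if $\mu_{x_s}\ge v_s-5\gamma$. By (F1), a slot is high if it starts at a good arm or at the current arm $b$. In particular, the following slots are high: slot $1$, any slot following one in which $b$ was delivered, and any slot following a measurement that increased $v$.

Let $s$ be counted by $Q'$. Then $\mu_{x_s}<v_s-\theta+\gamma$, so $s$ is not high. Let $s'$ be the last high slot before $s$, and put $I_s=\{s',\dots,s-1\}$. The slot after $s$ is high, so the sets $I_s$ for different $s$ are disjoint.

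None of the slots $s'+1,\dots,s$ is high. Hence $v_{s'}=v_s$, and so
\[
\mu_{x_{s'}}-\mu_{x_s}>\theta-6\gamma\ge\theta/2 .
\]
For the same reason, each $j\in I_s$ with $x_{j+1}\neq x_j$ is a probe of an arm of $U$ that is not good. There are two cases.
\begin{itemize}
\item Some $j\in I_s$ has $|\mu_{x_{j+1}}-\mu_{x_j}|>4\gamma$. If slot $j$ is clean, then by (F2) an arm that is not good leaves $U$. Otherwise slot $j$ contains a marginal delivery. This case occurs for at most $B+Z$ values of $s$.
\item Every change in $I_s$ has size at most $4\gamma$. Then $I_s$ contains at least $\theta/(8\gamma)=1/(8\theta)$ deliveries. This case occurs for at most $8\theta Y$ values of $s$.
\end{itemize}
This proves \eqref{eq:charge}. By \eqref{eq:YZ},
\begin{equation}\label{eq:Q}
q\,\E Q\le(K-m)\Bigl(1-\frac1K\Bigr)+O(\eta K).
\end{equation}

\smallskip\noindent\textbf{Step 4: Regret of the slots.} Let $W$ count the slots that start at a far arm. By (F3), $W\le X+Q+Z$ on $\mathcal E$. The main terms of \eqref{eq:X} and \eqref{eq:Q} add up to $c_\nf(m)\le2K$. Therefore
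\begin{equation}\label{eq:W}
h\,\E W\le c_\nf(m)D+O(\eta KD),\qquad \E W=O(K/\theta).
\end{equation}
A slot without a delivery has regret at most $\mu^\star h$ if it starts at a far arm, and at most $2\theta h$ otherwise. On $\mathcal E$, no measurement follows it. A slot with a delivery, together with any measurement after it, has regret at most $2h$. The expected regret of the full run is thus at most
\begin{equation}\label{eq:slots}
\ell+\mu^\star h\,\E W+2\theta hM+2h\,\E Y+O(1)\le c_\nf(m)\mu^\star D+O(\eta KD).
\end{equation}

\smallskip\noindent\textbf{Step 5: Regret of the clean-up.} Fix an arm $i$ with $\Delta_i>3\theta$. Let $W_i$ count the slots of the full run that start with $i\in U$. At most $Q+Z$ of them are return slots or disturbed.

In each of the others, let the \emph{target} be $i$ if $x_s$ is not far, and $i^\star$ if $x_s$ is far. The mean of the target differs from $\mu_{x_s}$ by more than $4\gamma$. On $\mathcal E$, the target lies in $U$, by (F3). Whenever it lies in $U$, the slot is a clean probe of the target with conditional probability at least $q/K$. By (F2), this happens at most twice on $\mathcal E$. Hence
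\[
\E W_i\le\E Q+\E Z+2K/q+O(1)=O(K/\theta).
\]
The clean-up begins in the state that the full run has at the start of slot $M'+1$. This index is uniform on $\{1,\dots,M\}$ and independent of the full run. So $i$ is still in $U$ with probability $\E W_i/M=O(\theta/\eta)$. Likewise, by \eqref{eq:W}, the agent then holds a far arm with probability $\E W/M=O(\theta/\eta)$.

At the start of the clean-up, the gap of the held arm plus $\sum_{a\in U}\Delta_a$ therefore has mean $O(K\theta/\eta)$. Given this state, each of these arms is played for $O(DL)$ further rounds on average, up to the first delivery after the survey. The clean-up thus costs $O(KDL\theta/\eta)=O(\eta KD)$. With \eqref{eq:slots}, the whole survey costs at most
\begin{equation}\label{eq:survey}
c_\nf(m)\mu^\star D+O(\eta KD).
\end{equation}

\smallskip\noindent\textbf{Step 6: The emulation.} The actual survey also lasts at most $T^2$ rounds, so the window bound of Step 1 applies to it. Each block of $\lceil3DL\rceil$ clean-up rounds lacks a delivery with probability at most $T^{-3}$. So with probability at least $1-1/T$, all $K$ estimates are within $\gamma$ of their means. The opposite event contributes at most $1$ to the expected regret.

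When the estimates are accurate, $S$ contains $i^\star$ and only good arms, and $\mu^\star-3\gamma\le w\le\mu^\star$. Since $c_\nf$ is decreasing and $|S|\le m$,
\[
c_\nf(m)\mu^\star D+V_T(|S|,w)\le c_\nf(|S|)wD+V_T(|S|,w)+6\gamma KD\le\Phi_\nf+6\gamma KD .
\]
Moreover, $u\eta^{-2}\sum_{i\in S}\Delta_i=O(KDL\gamma/\eta^2)=O(\theta KD)$. Lemma~\ref{lem:em}, \eqref{eq:survey} and \eqref{eq:order} now give
\[
\E[\mathcal R_T]\le(1+O(\eta))\Phi_\nf .
\]

If $\tilde a_0$ is hidden, skip the initial measurement, and set $v=-\infty$ until some arm is measured. Until then, every slot is a probe slot and is high. The main terms of \eqref{eq:X} and \eqref{eq:Q} become $K/m$ and $K-m$. Their sum exceeds $c_\nf(m)$ by $1+(1-m/K)(1+1/m)\le3$, and the rest of the proof is unchanged.

\smallskip\noindent\textbf{Step 7: The second hypothesis.} Suppose instead that $\omega:=T/(KL^{16})\to\infty$. When $D\ge\omega^{1/4}L^7$, the argument above applies with $\eta\le\omega^{-1/48}$. Otherwise, skip the survey and run Emulate$([K],0,\omega^{-1/12})$. In this case $u=O(\omega^{1/4}L^8)=O(\omega^{-1/4}\sqrt{T/K})$. The wait for the first delivery costs at most $D=O(u)$. By Lemma~\ref{lem:em}, the expected regret is at most
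\[
V_T(K,0)+O\bigl(\omega^{-1/12}\sqrt{KT}\bigr)\le(1+o(1))\Phi_\nf .
\]
This completes the proof. \done

\section{Proof of Theorem~\ref{thm:tail}}\label{apx:tail}

\noindent\textit{Part (a).} Let one uniformly random arm always pay $1$, and let the others pay $0$. Let $t$ be the stated bound. By \eqref{eq:search} with $m=1$,
\[
\PP(\mathcal R_T\ge t)\ge\PP(\sigma>t)\ge\tfrac12\cdot4\beta=2\beta .
\]
The same bound then holds for some fixed position of the rewarding arm.

\smallskip\noindent\textit{Part (b).} We use arm elimination with SoS as in \cite{K25}, with a longer first batch. Put $\Lambda=\ln(4KT/\beta)$. In batch $j\ge0$, send each active arm until it is delivered, and collect $m_j=\lceil D\rceil4^j$ rewards starting from the delivery. Then remove the arms whose batch average trails the largest by more than $2\sqrt{\Lambda/m_j}$.

By Hoeffding's inequality, with probability at least $1-\beta/2$, every average in the first $T$ batches is within $\sqrt{\Lambda/m_j}$ of its mean. On this event $i^\star$ stays active, and an arm that is active in batch $j\ge1$ has $\Delta_i\le8\sqrt{\Lambda/m_j}$. Let $n_i$ count the collection rounds of arm $i$ up to time $T$. If $j$ is its last batch, then $n_i\le2m_j$. Hence $\Delta_in_i=O(D+\sqrt{\Lambda n_i})$, and
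\[
\Gamma:=\sum_i\Delta_in_i=O\bigl(KD+\sqrt{KT\Lambda}\bigr).
\]

All other rounds are erased rounds spent waiting for a delivery. For $k\le T$, let $G_k\ge0$ be the length of the $k$th wait. Let $g_k$ be the gap of the arm held during it, with $g_k=0$ if the wait starts after round $T$. Given the past, $G_k$ is stochastically dominated by an exponential variable of mean $D$. So the conditional mean of $e^{g_kG_k/(2D)}$ is at most $(1-g_k/2)^{-1}\le e^{g_k}$. Thus $\exp\sum_kg_k(G_k/(2D)-1)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\beta/2$,
\[
\sum_kg_kG_k\le2D\sum_kg_k+2D\ln(2/\beta).
\]
Every wait except the first follows at least $D$ collection rounds of the arm being held. Hence $D\sum_kg_k\le D+\Gamma$. With probability at least $1-\beta$, we therefore have $\mathcal R_T\le3\Gamma+2D+2D\ln(2/\beta)$ together with the bound on $\Gamma$, which proves (b). \done

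\end{document}
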